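\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{{\underline x}}
\newcommand{\bj}{{\bar\jmath}}
\newcommand{\Dx}{{\Delta x}}
\newcommand{\su}{{\mathsf u}}
\newcommand{\sv}{{\mathsf v}}
\newcommand{\e}{\varepsilon}

\title{A short convergence proof for a semi-Lagrangian scheme\\ with a borrowing constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilli, Tang and Zhou proved that a semi-Lagrangian scheme for the state-constrained Hamilton--Jacobi--Bellman system of the Aiyagari--Bewley--Huggett model converges locally uniformly. We give a short, self-contained proof in their setting: a fixed interest rate, two income states, CRRA utility with risk aversion $\gamma>1$, and positive net income at the borrowing limit. The numerical solution is concave, and one Bellman step turns it into a $C^1$ approximate solution, which serves as a test function. No doubling of variables, relaxed limits or regularity theory for the exact solution is needed. The proof also gives existence, uniqueness and strong comparison in the bounded class. For small time steps $h$ and any space step $\Dx$, it bounds the error by $C(h+\Dx)$ on the whole half-line.
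\end{abstract}

\section{Introduction}

This note concerns the household problem in the continuous-time Aiyagari--Bewley--Huggett model of Achdou, Han, Lasry, Lions and Moll \cite{AHLLM}. At a given interest rate $r$, a household chooses its consumption $c_t$ to maximize
\[
\mathbb E\left[\int_0^\infty e^{-\rho t}u(c_t)\,dt\right],\qquad\text{where}\quad dx_t=(rx_t+y_t-c_t)\,dt,\quad x_t\ge\ux .
\]
The income $y_t\in\{y_1,y_2\}$ leaves the state $y_j$ at rate $\lambda_j$, and $\ux$ is the borrowing limit. Dynamic programming gives the Hamilton--Jacobi--Bellman (HJB) system
\begin{equation}\label{HJB}
\rho v_j=\sup_{c>0}\big\{u(c)+(rx+y_j-c)Dv_j\big\}+\lambda_j(v_\bj-v_j),\qquad j=1,2,\quad \bj=3-j,
\end{equation}
on $[\ux,\infty)$. It is understood in the constrained viscosity sense of Soner \cite{Soner}.

Camilli, Tang and Zhou \cite{CTZ} introduced a semi-Lagrangian (SL) scheme for \eqref{HJB}, with time step $h$ and space step $\Dx$. Their main result \cite[Theorem 4.9]{CTZ} says that, as $h\to0$ with $\Dx\sim h$, the numerical solution converges locally uniformly to the unique bounded constrained viscosity solution. They first prove a strong comparison principle by doubling the variables, following \cite{Barles}. They then obtain a discrete comparison principle, solve the scheme by policy iteration, check stability and consistency, and conclude by the relaxed limits of Barles and Souganidis \cite{BS}.

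A second approach starts from the regularity of the exact solution. H\"ofer \cite{Hofer} shows that the value function is $C^1$ before proving comparison. For recursive utility with preference for late resolution, Achdou and Tang \cite{AT2} estimate the error of a finite difference scheme without doubling the variables. They use the well-posedness, the $W^{2,\infty}_{\rm loc}$ regularity and the asymptotics of $D^2v_1$ at $\ux$ established in \cite{AT1}. Building on the same theory, Tang \cite{Tang} proves a first-order estimate for the SL scheme. Both estimates are set on a bounded interval, with $0<r<\rho$. Rates for SL schemes in other control problems can be found in \cite{CDI,CF,dFN}.

We take the regularity from the scheme instead. Its solution is concave, so the maximum that defines it, evaluated at every point and not only on the grid, is a $C^1$ function $\phi$. Two tangent-line inequalities show that $\phi$ solves \eqref{HJB} pointwise up to $O(h+\Dx)$. We can then test any viscosity sub- or supersolution directly against $\phi$. The boundary is usually the delicate point, because a supersolution satisfies no inequality there. Here a logarithmic penalty is enough. Its slope is of order $1/(x-\ux)$, while the discrete borrowing constraint says that the drift is at least $-(x-\ux)/h$, so their product is bounded on the side we need.

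This proves the theorem of \cite{CTZ}, including existence and uniqueness, and their comparison principle follows as a corollary. The only outside tools are the contraction principle, the Arzel\`a--Ascoli theorem and elementary facts about concave functions. The argument also gives the bound $C(h+\Dx)$ on the whole half-line, for either sign of $r$ and with no relation between the steps. Unlike the method of \cite{BS}, it relies on concavity and on wealth being one-dimensional.

Several ingredients are classical, although we prove them. That Bellman operators are contractions and preserve concavity is textbook material \cite{SLP}. Lemma \ref{envelope} is a version of the envelope theorem of Benveniste and Scheinkman \cite{BeSch}, and Lemma \ref{stability} is the usual stability argument for viscosity solutions. Estimating an error by means of a smooth approximate solution is familiar from Krylov \cite{Krylov} and Barles and Jakobsen \cite{BJ}, where the smoothness comes from mollification.

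Section 2 compares viscosity solutions with $C^1$ approximate solutions. Section 3 recalls the scheme and constructs $\phi$. Section 4 estimates the residual of $\phi$ and proves the convergence theorem.

\section{Constrained viscosity solutions: comparison and stability}

Throughout, $u(c)=c^{1-\gamma}/(1-\gamma)$, the rate $r\in\R$ is fixed, and
\begin{equation}\label{assump}
\rho>0,\qquad \gamma>1,\qquad \lambda_1,\lambda_2\ge0,\qquad y_1\le y_2,\qquad r\ux+y_1>0 .
\end{equation}
These conditions hold in \cite{CTZ}, where the last one follows from $r<\rho$, $\ux\le0$ and $\rho\ux+y_1>0$. Replacing $x$ by $x-\ux$ and $y_j$ by $r\ux+y_j$ preserves the form of both the system and the scheme. We therefore take
\[
\ux=0,\qquad 0<y_1\le y_2 .
\]

Put $f_j(x)=rx+y_j$ and $L_jv=\rho v_j+\lambda_j(v_j-v_\bj)$. Then \eqref{HJB} reads $L_jv=H_j(x,Dv_j)$, where
\[
H_j(x,p)=f_j(x)p+u^*(p),\qquad
u^*(p)=\sup_{c>0}\{u(c)-cp\}=
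\begin{cases}\frac{\gamma}{1-\gamma}\,p^{1-1/\gamma},&p\ge0,\\ +\infty,&p<0.\end{cases}
\]
The function $u^*$ is nonincreasing, and $H_j$ is convex in $p$ and continuous on $[0,\infty)^2$. When $p=u'(c)$ the supremum is attained at $c$, so that
\begin{equation}\label{tangent}
H_j(x,p)=u(c)+(f_j(x)-c)p,\qquad H_j(x,p+q)\ge H_j(x,p)+(f_j(x)-c)q\quad\text{for all }q\in\R .
\end{equation}

\begin{definition}\label{visc}
An upper semicontinuous pair $\su=(\su_1,\su_2)$ on $[0,\infty)$ is a \emph{subsolution} if $L_j\su(x)\le H_j(x,D\varphi(x))$ whenever $\varphi$ is $C^1$ and $\su_j-\varphi$ has a local maximum, relative to $[0,\infty)$, at $x\ge0$. A lower semicontinuous pair $\sv$ on $(0,\infty)$ is a \emph{supersolution} if $L_j\sv(x)\ge H_j(x,D\varphi(x))$ whenever $\varphi$ is $C^1$ and $\sv_j-\varphi$ has a local minimum at $x>0$. A \emph{constrained viscosity solution} is a continuous pair on $[0,\infty)$ with both properties.
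\end{definition}

\begin{definition}
Let $\eta\ge0$. An \emph{$\eta$-solution} is a bounded pair $\phi\in C^1([0,\infty))^2$ with $D\phi_j>0$ such that, for some $K\ge0$,
\begin{equation}\label{eta}
|L_j\phi(x)-H_j(x,D\phi_j(x))|\le\eta\quad\text{and}\quad s_j(x)\ge-Kx\qquad\text{for all }x\ge0,\ j=1,2 .
\end{equation}
Here the consumption $c_j$ is defined by $u'(c_j)=D\phi_j$, and $s_j=f_j-c_j$ is the saving.
\end{definition}

The constant $K$ will be $1/h$, so it matters that the next estimate does not involve it.

\begin{lemma}\label{comparison}
Let $\phi$ be an $\eta$-solution, $\su$ a bounded subsolution and $\sv$ a bounded supersolution. Then, componentwise,
\[
\text{\rm(i)}\quad \su\le\phi+\eta/\rho\ \text{ on }[0,\infty),\qquad\qquad
\text{\rm(ii)}\quad \phi\le\sv+\eta/\rho\ \text{ on }(0,\infty).
\]
\end{lemma}

\begin{proof}
For (i), set $d=\su-\phi$ and $\psi(x)=\log(1+x)$ on $[0,\infty)$. For (ii), set $d=\phi-\sv$ and $\psi(x)=\log(x+1/x)$ on $(0,\infty)$. In both cases $d$ is bounded and upper semicontinuous, and $\psi\ge0$ has compact sublevel sets. Given $\e>0$, we can thus choose $(j,x)$ maximizing $d_j(x)-\e\psi(x)$. Then $d_j(x)\ge d_\bj(x)$, and so $\rho d_j(x)\le L_jd(x)$. It suffices to show that
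\begin{equation}\label{claim}
L_jd(x)\le\eta+\e K',\qquad K'=\max\{K,\ |r|+y_2\}.
\end{equation}
Indeed, both components of $d-\e\psi$ are then at most $(\eta+\e K')/\rho$ everywhere, and we let $\e\to0$.

(i) Test $\su_j$ with $\phi_j+\e\psi$. Since $D\psi>0$ and $u^*$ is nonincreasing, at $x$ we have
\[
L_jd\le\eta+H_j(x,D\phi_j+\e D\psi)-H_j(x,D\phi_j)\le\eta+\e\,\frac{f_j(x)}{1+x}\le\eta+\e K' .
\]

(ii) Test $\sv_j$ with $\phi_j-\e\psi$. By \eqref{tangent}, at $x$ we have
\[
L_jd\le\eta+H_j(x,D\phi_j)-H_j(x,D\phi_j-\e D\psi)\le\eta+\e s_jD\psi
=\eta+\e\,\frac{s_j(x)}{x}\cdot\frac{x^2-1}{x^2+1}.
\]
If $x\le1$, the last fraction lies in $[-1,0]$ and $s_j(x)/x\ge-K$. If $x\ge1$, it lies in $[0,1]$ and $s_j(x)/x\le|r|+y_2$. Either way \eqref{claim} holds.
\end{proof}

\begin{lemma}\label{stability}
If $\phi^n$ are $\eta_n$-solutions, $\eta_n\to0$, and $\phi^n\to v$ locally uniformly on $[0,\infty)$, then $v$ is a constrained viscosity solution.
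\end{lemma}

\begin{proof}
Let $v_j-\varphi$ have a local maximum at $x\ge0$ or a local minimum at $x>0$. Adding $\pm(\cdot-x)^2$ to $\varphi$, we may assume that it is strict. Then $\phi^n_j-\varphi$ has extrema of the same kind at points $z_n\to x$. If $z_n>0$, then $D\varphi(z_n)=D\phi_j^n(z_n)>0$, so
\[
|L_j\phi^n(z_n)-H_j(z_n,D\varphi(z_n))|\le\eta_n .
\]
For large $n$, the case $z_n=0$ occurs only for a maximum. Then $D\varphi(0)\ge D\phi^n_j(0)>0$, and \eqref{tangent} with $s^n_j(0)\ge0$ gives
\[
L_j\phi^n(0)-\eta_n\le H_j(0,D\phi^n_j(0))\le H_j(0,D\varphi(0)).
\]
Now let $n\to\infty$, using the continuity of $H_j$ on $[0,\infty)^2$.
\end{proof}

\begin{remark}
The results are unchanged if Definition \ref{visc} is stated with $C^\infty$ test functions. One passes to a $C^1$ test function by making the extremum strict and approximating in $C^1$. For supersolutions this works because $H_j$ is lower semicontinuous. For subsolutions it works at positive slopes, where $H_j$ is continuous, and Lemma \ref{comparison} uses no other slopes.
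\end{remark}

\section{The semi-Lagrangian scheme and its $C^1$ extension}

Let $\Delta=(h,\Dx)$ satisfy
\begin{equation}\label{steps}
\Dx>0,\qquad 0<h\max\{\rho,|r|,\lambda_1,\lambda_2\}\le\tfrac12 .
\end{equation}
The nodes are $x_i=i\Dx$, $i\ge0$, and $I$ denotes piecewise linear interpolation at the nodes. We identify a grid function with its interpolant, and let $X$ be the space of bounded pairs of such functions, with the supremum norm. Set
\[
a=1+rh,\qquad b_j=(1-\rho h)(1-\lambda_jh),\qquad k_j=(1-\rho h)\lambda_jh,
\]
and, for $w\in X$,
\begin{equation}\label{S}
S_jw(x)=\sup\big\{hu(c)+b_jw_j(\xi)\ :\ c>0,\ \xi\ge0,\ hc+\xi=ax+hy_j\big\}.
\end{equation}
Thus $\xi=x+h(f_j(x)-c)$ is the wealth after one step. The scheme \cite[(3.7)]{CTZ} is
\begin{equation}\label{scheme}
w_j=I[S_jw+k_jw_\bj],\qquad j=1,2 .
\end{equation}
(The control $c=0$, allowed in \cite{CTZ}, has utility $-\infty$ and plays no role.)

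\begin{lemma}\label{concave}
The scheme \eqref{scheme} has a unique solution $w\in X$. Each $w_j$ is concave and nondecreasing. On $[0,\infty)$, both $w_j$ and $S_jw$ take values in $[-M,0]$, where $M=-u(y_1)/\rho$.
\end{lemma}

\begin{proof}
We have $u<0$, and $c=y_1$ is admissible at every $x\ge0$. Hence the right-hand side of \eqref{scheme} maps $X$ into itself. It is a contraction, since $b_j+k_j=1-\rho h$. If $-M\le w\le0$, then
\[
-M=hu(y_1)-(1-\rho h)M\le S_jw+k_jw_\bj\le S_jw\le0 .
\]
If $w$ is concave, so is $S_jw$, because \eqref{S} maximizes a concave function under constraints that are linear in $(x,c,\xi)$. Interpolation preserves bounds and concavity. The closed set of concave pairs in $X$ with values in $[-M,0]$ is therefore invariant, and contains the fixed point. Finally, a bounded concave function on $[0,\infty)$ is nondecreasing.
\end{proof}

From now on $w=v^\Delta$ is this solution, and
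\[
\phi_j=\phi_j^\Delta:=\frac1a\,S_jw,\qquad\text{so that}\qquad w_j=I[a\phi_j+k_jw_\bj].
\]
For a concave function $\chi$, we write $q\in\partial\chi(x)$ if $\zeta\mapsto\chi(\zeta)-q\zeta$ attains its maximum over the domain of $\chi$ at $x$. The domain of $w_j$ is $[0,\infty)$, and $Dw_j$ denotes its right derivative.

\begin{lemma}\label{envelope}
The function $\phi_j$ is concave and $C^1$ on $[0,\infty)$. The supremum in \eqref{S} is attained at a point $(c_j(x),\xi_j(x))$, and
\[
D\phi_j(x)=u'(c_j(x))\in b_j\,\partial w_j(\xi_j(x)).
\]
\end{lemma}

\begin{proof}
Formula \eqref{S} defines $\phi_j$ as a finite concave function on the open interval $x>-hy_j/a$, which contains $[0,\infty)$. Fix $x$ in this interval and $p\in\partial\phi_j(x)$. A maximizer $(c,\xi)$ exists, because the admissible $c$ are bounded and $u(0+)=-\infty$. Any pair $c'>0$, $\xi'\ge0$ is admissible at the point $x'$ given by $ax'+hy_j=hc'+\xi'$. Hence
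\begin{align*}
hu(c')+b_jw_j(\xi')&\le a\phi_j(x')\le a\phi_j(x)+ap(x'-x)\\
&=hu(c)+b_jw_j(\xi)+hp(c'-c)+p(\xi'-\xi).
\end{align*}
Taking $\xi'=\xi$ gives $p=u'(c)$, and taking $c'=c$ gives $p\in b_j\partial w_j(\xi)$. In particular $\partial\phi_j(x)$ is a single point for every $x$, so the concave function $\phi_j$ is $C^1$.
\end{proof}

\section{The convergence analysis}

The letter $C$ denotes constants that depend only on the parameters in \eqref{assump}, and not on $\Delta$ or $x$.

\begin{proposition}\label{residual}
The pair $\phi$ is a $C(h+\Dx)$-solution. Moreover, on $[0,\infty)$,
\begin{equation}\label{close}
|\phi_j|+|D\phi_j|\le C,\qquad |\phi_j-w_j|\le C(h+\Dx).
\end{equation}
\end{proposition}

\begin{proof}
Write $p_j=D\phi_j$. By Lemma \ref{envelope}, $p_j$ is positive and nonincreasing, and $x+hs_j(x)=\xi_j(x)\ge0$. This is the second condition in \eqref{eta}, with $K=1/h$. For the first condition, put
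\[
g_j=\frac{(1-b_j)w_j-k_jw_\bj}{h}=\rho w_j+(1-\rho h)\lambda_j(w_j-w_\bj).
\]
By Lemma \ref{concave}, $|\phi_j|+|g_j|\le C$ and $|g_j-L_jw|\le Ch$.

\medskip\noindent\emph{Step 1: at the nodes.} At a node $z$, the scheme says that
\[
g_j(z)=u(c_j(z))+b_j\,\frac{w_j(z+hs_j(z))-w_j(z)}{h}.
\]
The last term is at least $p_j(z)s_j(z)$, because $p_j(z)\in b_j\partial w_j(z+hs_j(z))$. It is at most $b_jq\,s_j(z)$ for any $q\in\partial w_j(z)$. By \eqref{tangent} and the definition of $H_j$,
\begin{equation}\label{key}
H_j(z,p_j(z))\le g_j(z)\le H_j(z,b_jq)\qquad\text{for all }q\in\partial w_j(z).
\end{equation}

\medskip\noindent\emph{Step 2: bounds on the slopes.} At $z=0$, \eqref{key} gives $y_jp_j(0)+u^*(p_j(0))\le C$. Since $y_j>0$ and $u^*(p)=o(p)$ at infinity, we get $p_j\le p_j(0)\le C$. Let $\ell=\max_jDw_j(0)<\infty$ be the largest slope of $w$. As $w_j=I[a\phi_j+k_jw_\bj]$ and $k_j\le\frac12$, we have $\ell\le C+\ell/2$. Thus $\phi_j$, $w_j$ and $g_j$ are $C$-Lipschitz. At the nodes $|w_j-\phi_j|=|rh\phi_j+k_jw_\bj|\le Ch$, and \eqref{close} follows. Also, $xD\chi(x)\le\chi(x)-\chi(0)\le C$ for the concave functions $\chi=\phi_j,w_j$. Hence
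\begin{equation}\label{decay}
0\le p_j(x),\,Dw_j(x)\le\frac{C}{1+x}.
\end{equation}

\medskip\noindent\emph{Step 3: between the nodes.} Fix $x\in[x_i,x_{i+1}]$ and let $p=p_j(x)$. Replacing $x$ by an endpoint of this cell changes $g_j(x)$ by at most $C\Dx$. The same is true of $H_j(x,q)$ for $0\le q\le C$.

The slope $p$ lies between $p_j(x_{i+1})$ and $p_j(x_i)$, and $H_j(x,\cdot)$ is convex. For one of the endpoints $z$, the left inequality in \eqref{key} therefore gives
\begin{equation}\label{upper}
H_j(x,p)\le H_j(x,p_j(z))\le g_j(x)+C\Dx .
\end{equation}

For the reverse bound, let $q=ap+k_jDw_\bj(x)$. The concave function $\zeta\mapsto a\phi_j(\zeta)+k_jw_\bj(\zeta)-q\zeta$ is nondecreasing to the left of $x$ and nonincreasing to the right. Its interpolant, which is $w_j(\zeta)-q\zeta$, is thus maximal at an endpoint $z$ of the cell. So $q\in\partial w_j(z)$, and the right inequality in \eqref{key} gives
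\begin{equation}\label{lower}
g_j(x)\le H_j(x,b_jq)+C\Dx .
\end{equation}
Since $|ab_j-1|+k_j\le Ch$, \eqref{decay} yields $|b_jq-p|\le Ch/(1+x)$. Moreover $u^*(b_jq)\le u^*(ab_jp)$, because $q\ge ap$. Consequently
\begin{equation}\label{perturb}
H_j(x,b_jq)-H_j(x,p)\le|f_j(x)|\,|b_jq-p|+\big((ab_j)^{1-1/\gamma}-1\big)u^*(p)\le Ch .
\end{equation}
By \eqref{upper}--\eqref{perturb}, $|g_j(x)-H_j(x,p)|\le C(h+\Dx)$. Finally, $|g_j-L_j\phi|\le Ch+|L_j(w-\phi)|\le C(h+\Dx)$ by \eqref{close}. This proves the first condition in \eqref{eta}.
\end{proof}

We can now prove the main result, which contains \cite[Theorem 4.9]{CTZ}.

\begin{theorem}\label{main}
Assume \eqref{assump}. The system \eqref{HJB} has exactly one bounded constrained viscosity solution $v$. For all steps satisfying \eqref{steps}, the unique bounded solution $v^\Delta$ of the scheme satisfies
\[
\max_{j=1,2}\ \sup_{x\ge\ux}\ |v^\Delta_j(x)-v_j(x)|\le C(h+\Dx).
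\]
In particular, $v^\Delta\to v$ uniformly on $[\ux,\infty)$ as $\Delta\to0$.
\end{theorem}

\begin{proof}
By \eqref{close} and the Arzel\`a--Ascoli theorem, $\phi^\Delta$ converges locally uniformly along some sequence $\Delta\to0$. The limit is a bounded constrained viscosity solution, by Proposition \ref{residual} and Lemma \ref{stability}.

Now let $v$ be any bounded constrained viscosity solution. Proposition \ref{residual} and Lemma \ref{comparison} give $|v_j-\phi_j^\Delta|\le C(h+\Dx)$ on $(0,\infty)$, and by continuity at $0$. With \eqref{close}, this is the stated estimate. It shows that $v=\lim_{\Delta\to0}v^\Delta$, so $v$ is unique.
\end{proof}

The strong comparison principle \cite[Theorem 2.4]{CTZ} follows as well.

\begin{corollary}
Assume \eqref{assump}. Let $\su$ be a bounded subsolution and $\sv$ a bounded supersolution, extended by $\sv_j(\ux)=\liminf_{x\downarrow\ux}\sv_j(x)$. Then $\su\le v\le\sv$ on $[\ux,\infty)$.
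\end{corollary}

\begin{proof}
Apply Lemma \ref{comparison} to $\phi^\Delta$ and let $\Delta\to0$. The inequality $v\le\sv$ extends to $\ux$ because $v$ is continuous.
\end{proof}

\end{document}
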